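\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\wl}{\mathfrak{w}}
\newcommand{\Wl}{\mathfrak{W}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The square-root condition and the sharp growth of optimal portfolios for power utility in time-dependent stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}

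\begin{document}
\maketitle

\begin{abstract}
We consider power utility maximization in incomplete markets whose coefficients depend on time, on the prices and on an exogenous factor $y$. The volatility is bounded and uniformly non-degenerate. The coefficients are $C^1$ and Lipschitz in the state, with no bound on their time derivatives. The market price of risk grows at most like $|y|^\kappa$, where $0<\kappa<1$.

We prove that the value function is $C^{1,2}$ and that the optimal portfolio grows at most like $|y|^{\kappa(1+\sqrt{1-1/Q})}$. Here $Q>1$ bounds the ratio of any two values of the quadratic form in the Hamiltonian. The exponent is attained for all $\kappa$ and $Q$. It follows that all such markets have an optimal control in the exponentially square integrable class of Pham and of Aktar and Taflin if and only if $\kappa\le 1/2$. For coefficients independent of the prices, the threshold is an explicit function of the risk aversion.
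\end{abstract}

\section{Introduction}

In Merton's model \cite{Mer}, an investor with a power utility function holds a portfolio proportional to the market price of risk. When the coefficients are stochastic, a hedging term is added. It is given by the gradient of the solution $u$ of a semilinear Hamilton-Jacobi-Bellman (HJB) equation. Zariphopoulou \cite{Zar} treated a case where the equation can be linearized. Pham \cite{Pham} treated multidimensional factors with time independent coefficients, and Aktar and Taflin \cite{AT} let the coefficients depend also on time and on the prices. The central point in these two papers is that the gradient of $u$ grows at most linearly in the factor $y$. This is what makes the optimal portfolio admissible.

Three growth rates occur in \cite{AT}. The verification result allows a market price of risk of linear growth. The drifts are restricted to square-root growth, a condition introduced there to repair a proof in \cite{Pham}. A further hypothesis makes the market price of risk bounded. The purpose of this article is to answer the resulting question:
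\begin{itemize}
\item \textbf{Growth Problem (GP)}\\ If the market price of risk grows like $|y|^\kappa$, how fast can the optimal portfolio grow? In particular, is the exponent $1/2$ a feature of the proofs or of the markets?
\end{itemize}
Since $u$ is of order $|y|^{2\kappa}$ and the equation is quadratic in the gradient, one expects a gradient of order $|y|^\kappa$, and hence admissibility for all $\kappa<1$. We show that this is false. For the uniformly parabolic markets of \cite{AT} and for $0<\kappa<1$, the sharp exponent is
\[
\kappa\big(1+\sqrt{1-1/Q}\,\big),
\]
where $Q$ measures the variation of the quadratic part of the Hamiltonian. Therefore $1/2$ is the exact threshold for admissibility in this class of markets, whatever the power $a$ of the utility function. If the coefficients do not depend on the prices, the threshold is $1/(1+\sqrt a)$ for $0<a<1$ and $1/(1+\sqrt{a/(a-1)})$ for $a<0$. The drift of the factor need only be Lipschitz.

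Earlier gradient bounds for such equations rest on other hypotheses. Zawisza \cite{Zaw} obtains a bounded gradient when the zeroth order term, here the squared market price of risk, is bounded and Lipschitz. Chaintron \cite{Cha} does so when this term and the drift are globally Lipschitz. For time independent coefficients there are estimates of Bernstein type, which come from risk-sensitive control, cf.\ \cite{Nag}, \cite{BFN}. They involve differentiating the equation in time. Duality \cite{KS} and backward SDEs \cite{HLT} give optimizers in larger classes of controls, but do not address their pointwise growth.

Our method is closest to that of Cardaliaguet \cite{Car} and of Cannarsa and Cardaliaguet \cite{CC}. They derive H\"older estimates from a weak reverse H\"older inequality along optimal trajectories, for first order equations and for superquadratic second order equations. The number $\alpha(Q)$ defined below is the limiting exponent in the proof of \cite[Lemma 3.1]{CC} for $p=2$. We carry their idea over to quadratic second order equations, reach the limiting exponent itself, and convert the result into a gradient bound by a coupling. This is Lemma \ref{lem:local}, proved in Appendix \ref{app}. Section \ref{sec:HJB} applies it to the HJB equation, and Section \ref{sec:ver} contains the verification. In Section \ref{sec:ex} we construct markets which attain the bound. The idea of making a Lagrangian cheap along a singular curve comes from examples of non-Lipschitz minimizers, cf.\ \cite{AAB}, \cite[\S5]{CC} and \cite[\S6]{CPT}. Here it has to be realized by a smooth market, in the presence of noise, with zero terminal data and with no loss in the exponent.

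\medskip
\noindent\textbf{Notations:} We write $z=(x,y)\in E=\R^n\times\R^d$. A prime on a matrix denotes the transpose, and subscripts $t,z,\dots$ denote partial derivatives. Symmetric matrices are ordered as quadratic forms. $B(z,r)$ is an open ball and $\bar B(z,r)$ its closure. The positive constants $c$ and $C$ may change from line to line.

\section{The mathematical model and main results}\label{sec:model}

We use the model of \cite{AT}. Let $\tilde W=(B,W)$ be a standard Brownian motion in $\R^m\times\R^d$ on $[0,T]$, with its completed filtration. The interest rate is zero. The logarithms $X$ of the $n$ risky prices and the factor $Y$ form the process $Z=(X,Y)$, where
\begin{align*}
dX_t&=\tilde\mu_1(t,Z_t)\,dt+\sigma_1(t,Z_t)\,dB_t+\sigma_2(t,Z_t)\,dW_t,\\
dY_t&=\mu_2(t,Y_t)\,dt+dW_t.
\end{align*}
Set $\sigma=(\sigma_1,\sigma_2)$, $M=\sigma\sigma'$, $\mu_1^i=\tilde\mu_1^i+M^{ii}/2$ and
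\[
\Sigma=\begin{pmatrix}\sigma_1&\sigma_2\\0&\mathrm I\end{pmatrix},\qquad \Pi=\sigma'M^{-1}\sigma,\qquad \theta=\sigma'M^{-1}\mu_1 .
\]
Thus $\Pi$ is an orthogonal projection and $\theta$ is the market price of risk. The market is called \emph{price independent} if $\tilde\mu_1$ and $\sigma$ do not depend on $x$.

\begin{condition}\label{c1}
The functions $\tilde\mu_1$, $\mu_2$ and $\sigma$ are $C^1$, and their first derivatives in $z$ are bounded.
\end{condition}
\begin{condition}\label{c2}
The matrix $\sigma_1\sigma_1'$ is invertible, and $\sigma$ and $(\sigma_1\sigma_1')^{-1}$ are bounded.
\end{condition}
\begin{condition}\label{c3}
For a given $\kappa\in(0,1)$, $|\mu_1(t,z)|\le C(1+|y|)^\kappa$ on $[0,T]\times E$.
\end{condition}
The first two conditions are among those of \cite{AT}. Under Condition \ref{c2}, one can equivalently state Condition \ref{c3} for $\tilde\mu_1$ or for $\theta$.

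A control is a progressively measurable $\R^n$-valued process $\pi$ with square integrable paths. Controls which agree $dt\,d\PP$-a.e.\ are identified. The wealth satisfies $d\Wl_t=\Wl_t\,\pi_t'(\mu_1\,dt+\sigma\,d\tilde W_t)$. As in \cite{Pham} and \cite{AT}, the set $\Ac$ of admissible controls is defined by
\begin{equation}\label{adm}
\sup_{t}\E\big[\exp(\veps|\sigma(t,Z_t)'\pi_t|^2)\big]<\infty\quad\text{for some }\veps>0 .
\end{equation}
For $a\in(-\infty,1)\setminus\{0\}$ and $U(\wl)=\wl^a/a$, the value function is
\begin{equation}\label{val}
v(t,\wl,z)=\sup_{\pi\in\Ac}\E[U(\Wl_T)\mid \Wl_t=\wl,\ Z_t=z].
\end{equation}
The substitution $v=U(\wl)e^{-u(t,z)}$ leads to the semilinear HJB equation
\begin{equation}\label{HJB}
\Pc u:=-u_t-\tfrac12\Tr(\Sigma\Sigma'u_{zz})+\tfrac12Au_z\cdot u_z-\ell\cdot u_z+k=0,\qquad u(T,\cdot)=0,
\end{equation}
where
\[
A=\Sigma\Big(\mathrm I+\frac a{1-a}\Pi\Big)\Sigma',\qquad \ell=(\tilde\mu_1,\mu_2)+\frac a{1-a}\Sigma\theta,\qquad k=\frac{a|\theta|^2}{2(1-a)} .
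\]
The associated portfolio is $\hat\pi_t=\tilde\pi(t,Z_t)$, where
\begin{equation}\label{pi}
\tilde\pi=\frac1{1-a}M^{-1}(\mu_1-Mu_x-\sigma_2u_y),\qquad \sigma'\tilde\pi=\frac{\theta-\Pi\Sigma'u_z}{1-a}.
\end{equation}

We call a number $Q>1$ a \emph{contrast bound} of the market if
\begin{equation}\label{contrast}
A(t,z)\le Q\,A(\bar t,\bar z)\quad\text{for all }(t,z)\text{ and }(\bar t,\bar z).
\end{equation}
For a price independent market we require (\ref{contrast}) only of the lower right block
\[
A_{22}=\mathrm I+\frac a{1-a}\sigma_2'M^{-1}\sigma_2 .
\]
By Condition \ref{c2}, $\Sigma\Sigma'$ and $A$ are bounded and uniformly positive definite, so a contrast bound always exists. The eigenvalues of $A_{22}$ lie between $1$ and $1/(1-a)$. Hence every price independent market has the contrast bound
\[
Q_a=\max\{1-a,\ 1/(1-a)\}.
\]
We put
\[
\alpha=\alpha(Q)=\frac1{1+\sqrt{1-1/Q}}\in(\tfrac12,1),\qquad \beta=2\alpha-1\in(0,1),
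\]
and note the identities
\begin{equation}\label{id}
\alpha^2=Q\beta,\qquad \alpha(1-\alpha)=\beta(Q-\alpha).
\end{equation}

\begin{theorem}\label{thm:up}
Let Conditions \ref{c1}, \ref{c2} and \ref{c3} hold, and let $Q$ be a contrast bound.
\begin{enumerate}
\item Equation (\ref{HJB}) has a unique solution $u\in C^{1,2}([0,T]\times E)$ with $|u|\le C(1+|y|)^{2\kappa}$ for some $C$, and $v=U(\wl)e^{-u}$.
\item For some $C$, $\ |u_z|+|\tilde\pi|\le C(1+|y|)^{\kappa/\alpha(Q)}$ on $[0,T]\times E$.
\item If $\kappa\le\alpha(Q)$, then $\hat\pi$ belongs to $\Ac$ and is the unique optimal control.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:low}
Let $a$, $T$, $\kappa\in(0,1)$ and $Q>1$ be given. There is a market with $n=m=d=1$, $\mu_2=0$ and $C^\infty$ coefficients, which satisfies Conditions \ref{c1}, \ref{c2} and \ref{c3}, has the contrast bound $Q$, and has the following properties.
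\begin{enumerate}
\item There are $c>0$ and points $(t_j,x_j,y_j)$, with $y_j\to\infty$ and $\mu_1(t_j,\cdot)=0$, such that
$|\tilde\pi(t_j,x_j,y_j)|\ge c\,y_j^{\kappa/\alpha(Q)}$.
\item If $\kappa>\alpha(Q)$, then for $t=0$ the supremum in (\ref{val}) is not attained for any $(\wl,z)$.
\end{enumerate}
If $Q<Q_a$, the market can be chosen price independent.
\end{theorem}

The function $\alpha(Q)$ is continuous and decreases to $1/2$ as $Q\to\infty$. The two theorems therefore give the following answer to \textbf{(GP)}.

\begin{coro}\label{cor}
Fix $a$, $T$ and $\kappa\in(0,1)$, and consider all markets which satisfy Conditions \ref{c1}, \ref{c2} and \ref{c3}.
\begin{enumerate}
\item They all have an optimal control in $\Ac$ if and only if $\kappa\le1/2$.
\item The price independent ones all have an optimal control in $\Ac$ if and only if $\kappa\le\alpha(Q_a)$.
\end{enumerate}
The same two thresholds hold for the property $|u_z|\le C(1+|y|)$.
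\end{coro}

\begin{remark}\
\begin{enumerate}
\item Above the threshold, $\hat\pi$ is still optimal among all controls, by Proposition \ref{prop:ver}. What can fail is the integrability (\ref{adm}). The statements on the growth of $\tilde\pi$ do not depend on the choice of $\Ac$.
\item As in \cite{AT}, no bound is imposed on time derivatives, and $\sigma_t$ is unbounded in the markets of Theorem \ref{thm:low}. We do not claim sharpness for time independent coefficients.
\item The hypotheses of \cite{AT} make $\mu_1$ bounded, so Theorem \ref{thm:up} contains the main theorem of that paper. We do not use the formula $J_z=\E\int_t^TL_z\,ds$ of \cite[Lemma A.1]{AT}, which leaves out the derivative of the stochastic flow. For instance, if $dZ=Z\,dW$ and $L=z^2$, its two sides are $2z(e^{T-t}-1)$ and $2z(T-t)$.
\end{enumerate}
\end{remark}

\section{The semilinear HJB equation}\label{sec:HJB}

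In this section we prove the analytic part of Theorem \ref{thm:up}.

\begin{theorem}\label{thm:pde}
Under the hypotheses of Theorem \ref{thm:up}, equation (\ref{HJB}) has a solution $u\in C^{1,2}([0,T]\times E)$ with
\begin{equation}\label{bounds}
|u|\le C_*(1+|y|)^{2\kappa},\qquad |u_z|\le C(1+|y|)^{\kappa/\alpha}.
\end{equation}
The constant $C_*$ depends only on $a$, $T$, $\kappa$, the dimensions, the bounds in Conditions \ref{c2} and \ref{c3}, and $\sup|\mu_2|/(1+|y|)$.
\end{theorem}

The main tool is the following local estimate, proved in Appendix \ref{app}. In it, $\Sigma$, $A$, $\ell$ and $k$ need not come from a market, and $\Sigma$ may be degenerate. We write $[f]$ for the sum of $\sup|f|$ and the Lipschitz constant of $f$ in $z$, uniform in $t$.

\begin{lemma}\label{lem:local}
Let $K\ge1$, $\Theta\ge1$, $Q>1$ and $D=[0,T]\times\bar B(0,\Theta)$, where the ball lies in a Euclidean space. Let $\Sigma$, $A$, $\ell$, $k$ be continuous on $D$. Suppose that $A$ is symmetric positive definite and that, on $D$, (\ref{contrast}) holds and
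\[
[\Sigma]+[A]+[A^{-1}]\le K,\qquad [\ell]\le K\Theta,\qquad [k]\le K\Theta^2 .
\]
If $u\in C^{1,2}(D)$ solves (\ref{HJB}) and $|u|\le K\Theta^2$, then
\[
|u_z(t,0)|\le C\,\Theta^{1/\alpha(Q)},\qquad 0\le t\le T,
\]
where $C$ depends only on $K$, $Q$ and the dimensions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
For a price independent market we look for $u$ independent of $x$. The proof below then applies on $\R^d$, with $\mathrm I$ and $A_{22}$ in place of $\Sigma$ and $A$.

1. \emph{Existence.} Compose $\Sigma$, $A$, $\ell$ and $k$ with the projection of $\R\times E$ onto $[0,T]\times\{|x|\le j,\ |y|\le j\}$, and mollify with a uniform error at most $1/j$. For large $j$ this gives a uniformly parabolic operator $\Pc^j$, whose coefficients are bounded together with all their derivatives. For such coefficients and quadratic growth in the gradient, the Cauchy problem $\Pc^ju^j=0$, $u^j(T,\cdot)=0$ has a solution which is bounded and H\"older continuous on $[0,T]\times E$ together with $u^j_t$, $u^j_z$ and $u^j_{zz}$; see \cite[Ch.~V, Theorem 8.1]{LSU}.

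Let $\psi=e^{\lambda(T-t)}(\varrho^2+|y|^2)^\kappa$, with $\varrho\ge1$. Uniformly in $j$ we have $|\ell^j|\le C(1+|y|)$ and $|k^j|\le C(1+|y|)^{2\kappa}$. Since $|\psi_y|\le2\psi(\varrho^2+|y|^2)^{-1/2}$ and $|\psi_{yy}|\le C\psi$,
\[
\pm\Pc^j(\pm\psi)\ge(\lambda-C-Ce^{\lambda T}\varrho^{2\kappa-2})\psi\ge0,
\]
if first $\lambda$ and then $\varrho$ are large. The functions $\pm u^j-\psi$ are bounded above. They are subsolutions of linear equations with bounded diffusion and drift of at most linear growth. The maximum principle gives $|u^j|\le\psi$.

Lemma \ref{lem:local}, applied on unit balls, now bounds $u^j_z$ on compact sets uniformly in $j$. The coefficients are locally Lipschitz in $(t,z)$, uniformly in $j$. The local $L^p$ and Schauder estimates for linear equations with zero terminal data \cite[Ch.~IV, \S10]{LSU} then bound the H\"older norms of $u^j_z$, $u^j_{zz}$ and $u^j_t$ on compact subsets of $[0,T]\times E$. A subsequence converges to a solution $u$ with $|u|\le\psi$.

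2. \emph{The gradient.} Fix $(t_*,x_*,y_*)$ and put $\Theta=(1+|y_*|)^\kappa$. Let $\phi$ solve $\dot\phi=\mu_2(t,\phi)$ on $[0,T]$, with $\phi(t_*)=y_*$. Then $|\phi|\le C(1+|y_*|)$. The function $u(t,x_*+x,\phi(t)+y)$ solves (\ref{HJB}) with translated coefficients and with $\ell-(0,\dot\phi)$ in place of $\ell$. On $[0,T]\times\bar B(0,\Theta)$ the translated functions satisfy
\[
|u|\le C\Theta^2,\qquad [\tilde\mu_1]+[\theta]+[\mu_2-\dot\phi]\le C\Theta .
\]
Hence Lemma \ref{lem:local} applies, with $K$ independent of $(t_*,x_*,y_*)$.
\end{proof}

\section{Solution of the stochastic control problem}\label{sec:ver}

To treat both sides of the threshold, we need a verification result which makes no assumption on $u_z$. Its proof uses the standard duality argument, cf.\ \cite{KS}.

\begin{prop}\label{prop:ver}
Let Conditions \ref{c1}, \ref{c2} and \ref{c3} hold, and let $u\in C^{1,2}([0,T]\times E)$ solve (\ref{HJB}), with $|u|\le C(1+|y|)^{2\kappa}$. Then $v=U(\wl)e^{-u}$. Among all controls, $\hat\pi$ is the unique maximizer of $\E[U(\Wl_T)]$, and the maximum equals $v$.
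\end{prop}

\begin{proof}
1. Fix the initial data $(t,\wl,z)$. Let $\hat\Wl$ be the wealth of $\hat\pi$, and put $H_s=\hat\Wl_s^ae^{-u(s,Z_s)}$. By It\^o's formula, (\ref{HJB}) and (\ref{pi}),
\[
dH=H\,\zeta\cdot d\tilde W,\qquad \zeta=a\sigma'\hat\pi-\Sigma'u_z .
\]
We show that $H$ is a martingale. Let $\tau_j$ be the minimum of $T$ and the exit time of $Z$ from $B(0,j)$, and let $d\QQ_j=(H_{\tau_j}/H_t)\,d\PP$. Under $\QQ_j$ and up to time $\tau_j$, the drift of $Z$ is $\ell-Au_z$, and that of $u(s,Z_s)$ is $k-\frac12Au_z\cdot u_z$. Put $S_j=\E^{\QQ_j}[\sup_{s\le\tau_j}|Z_s|^2]<\infty$. Gr\"onwall's inequality, and then the bounds on $u$ and $k$, give
\[
S_j\le C+C\,\E^{\QQ_j}\int_t^{\tau_j}|u_z|^2\,ds\le C(1+S_j^\kappa).
\]
Thus $S_j$ is bounded, and $\E[H_T]\ge H_t\,\QQ_j(\tau_j=T)\to H_t$. This proves the claim.

2. Let $\Wl$ be the wealth of any control $\pi$. The relative drift of $H\Wl/\hat\Wl$ is
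\[
\sigma'(\pi-\hat\pi)\cdot(\theta-\sigma'\hat\pi+\zeta).
\]
It vanishes, because $\Pi(\theta-\sigma'\hat\pi+\zeta)=0$ by (\ref{pi}). So $H\Wl/\hat\Wl$ is a supermartingale. By concavity,
\[
U(\Wl_T)\le U(\hat\Wl_T)+H_T(\Wl_T/\hat\Wl_T-1).
\]
Hence $\E[U(\Wl_T)]\le\E[U(\hat\Wl_T)]=U(\wl)e^{-u(t,z)}$. Equality forces $\Wl_T=\hat\Wl_T$. The supermartingale $H\Wl/\hat\Wl$ then has the same initial and final values as the martingale $H$. So they coincide, and $\pi=\hat\pi$.

3. For $0<\veps<1$, the process $\veps\wl+(1-\veps)\hat\Wl_{s\wedge\tau_j}$ is the wealth of a bounded control, which is admissible. Its utility is at least $U(\veps\wl)$. By Fatou's lemma, $v\ge(1-\veps)^a\,\E[U(\hat\Wl_T)]$. It remains to let $\veps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Points 1 and 2 follow from Theorem \ref{thm:pde}, Proposition \ref{prop:ver} and (\ref{pi}). If $\kappa\le\alpha$, then $|\sigma'\hat\pi_t|\le C(1+|Y_t|)\le C(1+\sup_s|W_s|)$ by Gr\"onwall's inequality. This gives (\ref{adm}).
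\end{proof}

\section{Markets with optimal portfolios of maximal growth}\label{sec:ex}

This section proves Theorem \ref{thm:low}. The change $(X_t,Y_t)\to(X_{\lambda t},\lambda^{-1/2}Y_{\lambda t})$ preserves all its assertions. So we may take $T=3$, and we relabel the time interval as $[-1,2]$. A risk premium during $(1,2)$ will create large differences of value at time $1$. During $(0,1)$ the volatility will be modified along narrow tubes, which concentrate these differences over short distances. The period $[-1,0]$ only lets the state reach the tubes.

\subsection{Two families of markets}

The markets are determined by two smooth functions $\mu_1$ and $\chi$ on $[-1,2]\times F$, with bounded first derivatives in space. Here $\mu_1=0$ unless $1<t<2$, while $0\le\chi\le1$ and $\chi=0$ unless $0<t<1$. Put $q=1+(Q-1)\chi$ and $\mu_2=0$.
\begin{itemize}
\item[(I)] For any $Q$, let $F=\R^2$ with coordinates $(\xi,\eta)=(x,y)$, and let $\sigma=(\sqrt{(1-a)q},0)$. Then $A=\mathrm{diag}(q,1)$. Put $A_0=1$.
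\item[(II)] For $Q<Q_a$, let $F=\R$ with coordinate $\xi=y$. Choose $A_0$ such that $A_0$ and $QA_0$ lie strictly between $1$ and $1/(1-a)$. Define $\rho>0$ by $1+a\rho^2/(1-a)=A_0q$, and let $\sigma=(\sqrt{1-\rho^2},\rho)$. Then $\rho$ stays in a compact subset of $(0,1)$, the market is price independent, and $A_{22}=A_0q$.
\end{itemize}
In both cases Conditions \ref{c1} and \ref{c2} hold and $Q$ is a contrast bound. We treat the cases together. From now on $z$ denotes a point of $F$, and in case (II) everything involving $\eta$ is to be omitted. The function $V=A_0u$ solves
\[
\Pc_0V:=-V_t-\tfrac12b_2V_{\xi\xi}-\tfrac12V_{\eta\eta}+\tfrac12qV_\xi^2+\tfrac12V_\eta^2-b_1V_\xi+b_0\mu_1^2=0,
\]
where $0<b_2\le C$, $|b_1|\le C(1+|\mu_1|)$, and $b_0\ne0$ is a constant. By (\ref{pi}),
\begin{equation}\label{hedge}
|\tilde\pi|\ge c|V_\xi|\quad\text{for }t\le1 .
\end{equation}
We shall compare $V$ with classical sub- and supersolutions of $\Pc_0$ on bounded regions, where the elementary maximum principle applies.

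\subsection{The drift}

Fix a smooth $\omega:F\to[0,1]$, equal to $1$ on $\bar B(0,1)$ and supported in $B(0,2)$. Fix a smooth non-zero $\vartheta:\R\to[0,1]$ supported in $(1,2)$. Let $o_j\in F$ be the point with $y=4^j$, and $x=0$ in case (I). The balls $\Bc_j=B(o_j,4^j/2)$ are disjoint. Put $\Theta_j=4^{j\kappa}$ and
\[
\mu_1(t,z)=\vartheta(t)\sum_{j\ge j_0}\Theta_j\,\omega\Big(\frac{z-o_j}{K\Theta_j}\Big).
\]
The number $K\ge1$ will be chosen in Lemma \ref{lem:pair}, and $j_0\ge1$ is such that $5K\Theta_j\le4^j/2$ for $j\ge j_0$. Then $|\mu_1|\le2(1+|y|)^\kappa$. By Theorem \ref{thm:pde},
\begin{equation}\label{V}
|V|\le C(1+|y|)^{2\kappa},\qquad\text{and so}\qquad |V|\le C\Theta_j^2\ \text{ on }[-1,2]\times\Bc_j,
\end{equation}
with constants independent of $K$, $j_0$ and $\chi$.

The function $g=V(1,\cdot)$ does not depend on $\chi$, since it is determined by the value function at time $1$. Theorem \ref{thm:pde} for $\chi=0$ gives
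\begin{equation}\label{gz}
|g_z|\le C(1+|y|)^{\kappa/\alpha}.
\end{equation}
Define
\begin{equation}\label{inf}
\check g(z)=\min_{\bar z\in F}\big(g(\bar z)+\tfrac12|\bar z-z|^2\big).
\end{equation}

\begin{lemma}\label{lem:pair}
One can choose $K$ so that the following holds, with $c$ and $C$ independent of $j$. For each $j\ge j_0$ there are a point $z^0_j\in\bar B(o_j,3K\Theta_j)$ and a minimizer $z_j^1$ in (\ref{inf}) for $z=z_j^0$, such that
\[
c\,\Theta_j\le|\xi_j^1-\xi_j^0|\le|z_j^1-z_j^0|\le C\Theta_j .
\]
\end{lemma}

\begin{proof}
Until $K$ is fixed, constants are independent of $K$. If $\bar z$ is a minimizer for $z\in\Bc_j$, then (\ref{V}) gives
$\frac12|\bar z-z|^2\le g(z)-g(\bar z)\le C\Theta_j^2+C|\bar z-z|^{2\kappa}$. Hence
\begin{equation}\label{near}
|\bar z-z|\le C_1\Theta_j .
\end{equation}

Let $e_\xi$ be the unit vector of the $\xi$-axis, and let $z^*$ be either $o_j$ or $\bar o_j=o_j+3K\Theta_je_\xi$. On $\bar B(z^*,K\Theta_j)\subset\Bc_j$, the function $\mu_1$ equals $\vartheta(t)\Theta_j$ in the first case and $0$ in the second. On $[1,2]\times\bar B(z^*,K\Theta_j)$ put
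\[
V^*(t)=-b_0\int_t^2\mu_1(s,z^*)^2\,ds,\qquad \psi=C_2K^{-2}e^{\lambda(2-t)}(\Theta_j^2+|z-z^*|^2).
\]
By (\ref{V}) we can choose $C_2$ so that $|V-V^*|\le\psi$ on the lateral boundary. The same inequality holds at $t=2$. Moreover,
\[
\pm\Pc_0(V^*\pm\psi)\ge(\lambda-C-CC_2e^\lambda K^{-2})\psi\ge0
\]
for a fixed large $\lambda$ and all large $K$. Hence $|V-V^*|\le\psi$. If also $K\ge C_1$, then (\ref{near}) gives $|\check g(z^*)-V^*(1)|\le CK^{-2}\Theta_j^2$. The two values of $V^*(1)$ differ by $|b_0|\Theta_j^2\int\vartheta^2$. We can therefore fix $K$ so that
\[
|\check g(o_j)-\check g(\bar o_j)|\ge c\,\Theta_j^2 .
\]

If $\bar z$ is a minimizer for $z$, then $\check g(z+he_\xi)\le\check g(z)+|h||\bar\xi-\xi|+h^2/2$. Sum this inequality over finer and finer subdivisions of the segment $[o_j,\bar o_j]$, in both directions. We obtain $c\,\Theta_j^2\le3K\Theta_j\sup|\bar\xi-\xi|$, where the supremum is over the points of the segment and their minimizers. With (\ref{near}), this proves the lemma.
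\end{proof}

\subsection{The volatility}

Let $j$ be large. Translate the coordinates so that $z_j^0=0$. Reflect $\xi$ if necessary, so that $z_j^1=(\Lambda,\eta_1)$ with $\Lambda>0$. These changes preserve the form of $\Pc_0$. We have $c\,\Theta_j\le\Lambda\le C\Theta_j$ and $|\eta_1|\le C\Lambda$. Put
\[
G=\Lambda^{1/\alpha},\qquad \gamma(t)=\Lambda t^\alpha=(Gt)^\alpha,\qquad \Gamma(t)=(\gamma(t),\eta_1t).
\]
Choose a smooth $\vartheta_j:\R\to[0,1]$ supported in $(0,1)$, equal to $1$ on $[1/G,1-1/G]$, and non-increasing on $[1-1/G,1]$. Let
\[
\chi_j(t,z)=\vartheta_j(t)\,\omega(z-\Gamma(t)).
\]
The spatial support of $\chi_j$ is within distance $C\Theta_j$ of $o_j$, so it lies in $\Bc_j$ for large $j$. We define $\chi$ as the sum of the $\chi_j$ over all large $j$, in the original coordinates. It is smooth, takes values in $[0,1]$, and has bounded derivatives in $z$. The market is now defined.

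Put $g_0=\check g(0)=g(z^1_j)+\frac12|z^1_j|^2$, so that $|g_0|\le C\Theta_j^2$. By (\ref{V}) there is $C_3$, independent of $j$, such that the ball $\Bc=\bar B(0,C_3\Theta_j)$ contains $\bar B(0,|z^1_j|+2)$ and such that, for large $j$, $\Bc\subset\Bc_j$ and
\begin{equation}\label{lateral}
g_0-\tfrac12|z|^2\le V(t,z)\quad\text{for }z\in\partial\Bc\text{ and all }t.
\end{equation}

\begin{lemma}\label{lem:two}
There is $C$ such that, for all large $j$ and all $t\in[1/G,1]$,
\begin{align}
V(t,z)&\ge g_0-\frac{|z|^2}{2t}-CG,&&z\in\Bc,\label{sub}\\
V(t,\Gamma(t)+\zeta)&\le g_0-\frac{|\Gamma(t)|^2}{2t}+CG,&&|\zeta|\le\tfrac12.\label{super}
\end{align}
\end{lemma}

\begin{proof}
1. Put $p=\gamma/t$ and $\lambda=(1-\alpha)/\alpha\in(0,1)$. On $[1/G,1]$,
\[
\max\{\Lambda,1/t\}\le p\le G,\qquad \dot\gamma=\alpha p,\qquad \dot p=-(1-\alpha)p/t .
\]
Let $\varphi$ be smooth, with $\varphi(0)=0$, $0\le\varphi'\le1$, $\varphi'=1$ on $[-2,2]$ and $\varphi'=0$ outside $[-3,3]$. For $C_4\ge3$ define
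\[
\underline V=g_0-\frac{|z|^2}{2t}+p(t)\big(\lambda\varphi(\xi-\gamma(t))-C_4\big).
\]
By (\ref{inf}) and (\ref{lateral}), $\underline V\le V$ at $t=1$ and on $\partial\Bc$. On $\Bc$ we have $|\xi|\le Cp$, and so $|\underline V_\xi|+|\underline V_{zz}|\le Cp/t$. Therefore
\[
\Pc_0\underline V\le\mathcal H+\big(C-(1-\alpha)C_4\big)\frac pt,\qquad
\mathcal H=-\frac{\xi^2}{2t^2}+(1-\alpha)p^2\varphi'+\frac q2\Big(\frac\xi t-\lambda p\varphi'\Big)^2,
\]
with $C$ independent of $C_4$. If $|\xi-\gamma|>3$, then $q=1$, $\varphi'=0$ and $\mathcal H=0$. Otherwise $|\xi/t-p|\le3/t\le3p$, and
\[
\mathcal H\le\frac{p^2}2\Big(-1+2(1-\alpha)\varphi'+q(1-\lambda\varphi')^2\Big)+C\frac pt .
\]
For $|\xi-\gamma|\le2$ the parenthesis is at most $-\beta+Q\beta^2/\alpha^2$, which is zero by (\ref{id}). For $|\xi-\gamma|>2$ we have $q=1$, and the parenthesis equals $\lambda^2\varphi'(\varphi'-2\alpha)\le0$. Thus $\Pc_0\underline V\le0$ for large $C_4$. Comparison gives (\ref{sub}).

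2. Write $\zeta=z-\Gamma(t)$ and consider the tube $1/G\le t\le1$, $|\zeta|<1$. There $q=1+(Q-1)\vartheta_j(t)$ depends only on $t$. Put $P(t)=(\dot\gamma/q,\eta_1)$, so that $\mathrm{diag}(q,1)P=\dot\Gamma$. Since $\dot\gamma$ and $q$ are monotone on $[1/G,1]$,
\[
|P|+\int_{1/G}^1|\dot P|\,ds\le CG .
\]
With $S(\zeta)=(1-|\zeta|^2)^{-1}$, define
\[
\overline V=g(z_j^1)+C_5G(2-t)+\int_t^1\big(\tfrac12P\cdot\dot\Gamma+|\dot P|\big)\,ds-P(t)\cdot\zeta+S(\zeta).
\]
In $\Pc_0\overline V$ the terms $P\cdot\dot\Gamma$ and $S_\zeta\cdot\dot\Gamma$ cancel, and we are left with
\[
\Pc_0\overline V\ge(C_5-C)G+\tfrac12|S_\zeta|^2-C|S_\zeta|-C|S_{\zeta\zeta}| .
\]
The sum of the last three terms is bounded below. Indeed, near $|\zeta|=1$ the first is of order $S^4$ and the others are $O(S^3)$. Hence $\Pc_0\overline V\ge0$ for large $C_5$. By (\ref{gz}) we can also arrange that $\overline V\ge g$ at $t=1$. Since $\overline V\to\infty$ at the lateral boundary, $V\le\overline V$ in the tube.

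Finally, $q=Q$ for $t\le1-1/G$, and $\int_t^1\dot\gamma^2\,ds=Q\Lambda^2(1-t^\beta)$ by (\ref{id}). Thus
\[
\int_t^1P\cdot\dot\Gamma\,ds\le\Lambda^2(1-t^\beta)+\eta_1^2(1-t)+C\frac{\Lambda^2}G\le|z_j^1|^2-\frac{|\Gamma(t)|^2}t+CG,
\]
which gives (\ref{super}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
1. Let $R\ge1$ and, for large $j$, let $t_j=R/G<1$. Then $\gamma(t_j)=R^\alpha$ and $\gamma(t_j)^2/t_j=R^\beta G$. If $|\eta-\eta_1t_j|\le1/2$, then $\eta^2/t_j\le\eta_1^2t_j+CG$. Lemma \ref{lem:two} therefore gives
\[
V(t_j,0,\eta)-V(t_j,R^\alpha,\eta)\ge(\tfrac12R^\beta-C)G,
\]
with $C$ independent of $R$ and $j$. Fix $R$ so that $\frac12R^\beta-C\ge1$, and let
\[
D_j=\{0\le\xi\le R^\alpha,\ |\eta-\eta_1t_j|\le\tfrac12\}\subset\Bc_j .
\]
This set has measure $R^\alpha$. By (\ref{hedge}), the mean of $|\tilde\pi(t_j,\cdot)|$ over $D_j$ is at least $cG\ge c\,4^{j\kappa/\alpha}$. In the original coordinates, $y$ is comparable to $4^j$ on $\Bc_j$. This proves point 1.

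2. Start the market at time $-1$ from any state. On $[-1,1]$ the process $Z$ has a bounded drift and a bounded, uniformly elliptic diffusion matrix which is Lipschitz in space. By Aronson's estimate \cite{Aro}, its transition density over a time between $1$ and $2$ is at least $c\,e^{-C|z-\bar z|^2}$. So the density of the $F$-valued state at time $t_j$ is at least $c\exp(-C16^j)$ on $D_j$. Jensen's inequality on $D_j$ gives, for each $\veps>0$,
\[
\E\big[\exp(\veps|\sigma'\hat\pi_{t_j}|^2)\big]\ge c\exp\big(c\,\veps\,16^{j\kappa/\alpha}-C16^j\big).
\]
If $\kappa>\alpha$, this tends to infinity. By Fatou's lemma, $t\mapsto\E[\exp(\veps|\sigma'\hat\pi_t|^2)]$ is lower semicontinuous, so its essential supremum is also infinite. Hence no process equal to $\hat\pi$ almost everywhere satisfies (\ref{adm}). By Proposition \ref{prop:ver}, the supremum in (\ref{val}) is not attained.
\end{proof}

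\appendix
\section{Appendix: the local gradient estimate}\label{app}

We prove Lemma \ref{lem:local}. All constants depend only on $K$, $Q$ and the dimensions.

For $t>T$ set $u$, $\ell$ and $k$ equal to zero, and freeze $\Sigma$ and $A$ at their values at $T$. The equation and the bounds remain valid. So does It\^o's formula, since $u$, $u_z$ and $u_{zz}$ are continuous and $u_t$ can jump only at $T$. Let
\[
L(t,z,\nu)=\tfrac12A^{-1}(\nu-\ell)\cdot(\nu-\ell)-k .
\]
Suppose that $dZ_s=\nu_s\,ds+\Sigma(s,Z_s)\,d\tilde W_s$ and $Z_t=z$, with $\nu$ bounded and progressively measurable. If $Z$ stays in $\bar B(0,\Theta)$ up to a bounded stopping time $\tau$, It\^o's formula gives
\begin{equation}\label{dpp}
u(t,z)\le\E\Big[\int_t^\tau L(s,Z_s,\nu_s)\,ds+u(\tau,Z_\tau)\Big].
\end{equation}
Equality holds for the feedback $\nu=\ell-Au_z$, which is Lipschitz in $z$. Define a norm by $\|w\|^2=\sup_DA^{-1}w\cdot w$. Then $K^{-1}|w|^2\le\|w\|^2\le K|w|^2$ and, by (\ref{contrast}),
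\begin{equation}\label{norm}
Q^{-1}\|w\|^2\le A^{-1}w\cdot w\le\|w\|^2 .
\end{equation}

Put $p=4/\beta$, and let $(t_0,z_0)$ maximize $(1-|z|/\Theta)^p|u_z(t,z)|$ on $D$. We may assume that the maximum is positive. Set
\[
G=|u_z(t_0,z_0)|,\qquad \delta=\tfrac12(1-|z_0|/\Theta),\qquad r=\delta\Theta,\qquad \Theta_1=\Theta/\delta .
\]
At all times, $|u_z|\le2^pG$ on $\bar B(z_0,r)$ and $|u_z(t,0)|\le(2\delta)^pG$. It is therefore enough to derive a contradiction from
\begin{equation}\label{big}
G\ge C_0\,\Theta^{1/\alpha}\delta^{-p}
\end{equation}
when $C_0\ge1$ is large. Note that (\ref{big}) implies $G\ge C_0\Theta$ and $\delta G\ge C_0$. The constants below are independent of $C_0$. We shift time so that $t_0=0$.

\medskip
1. \emph{Straight paths.} We claim that, for $0<h\le1$ and $|z-z_0|\le r/2$,
\begin{equation}\label{straight}
u(0,z_0)-u(h,z)\le\frac{(\|z-z_0\|+C\Theta h)^2}{2h}+C(\Theta_1^2h+G\sqrt h).
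\end{equation}
Use (\ref{dpp}) with $\nu=(z-z_0)/h$. Let $\tau$ be the minimum of $h$ and the first time at which $N=\int\Sigma\,d\tilde W$ has modulus $r/2$. Then $\E|N_\tau|^2\le Ch$ and $\PP(\tau<h)\le Ch/r^2$. On $\{\tau=h\}$ we have $Z_\tau=z+N_\tau$. Thus
\[
\E[u(\tau,Z_\tau)]-u(h,z)\le CG\sqrt h+C\Theta^2h/r^2 .
\]
Since $\Theta/r\le\Theta_1$ and $L\le\frac12(\|\nu\|+C\Theta)^2+K\Theta^2$, we obtain (\ref{straight}).

\medskip
2. \emph{A reverse H\"older inequality.} From now on, $Z$ starts from $z_0$ with the optimal drift $\nu_s=(\ell-Au_z)(s,Z_s)$, and $\tau$ is its exit time from $B(z_0,r/2)$. Put
\[
f_s=\|(Au_z)(s,Z_s)\|\,\mathbf 1_{s<\tau},\quad I_h=\int_0^hf_s\,ds,\quad e(h)=\E\int_0^hf_s^2\,ds,\quad R(h)=\frac{\E[I_h^2]}h .
\]
Then $R(h)\le e(h)\le CG^2h$. By (\ref{norm}) and the equality in (\ref{dpp}),
\begin{equation}\label{energy}
e(h)\le2Q\,\E\big[u(0,z_0)-u(h\wedge\tau,Z_{h\wedge\tau})\big]+C\Theta^2h .
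\end{equation}
Let $h_0=\delta^2/(16K^2)$. From (\ref{energy}), $e(h_0)\le C\Theta^2$. Let $h\le h_0$. On $\{\tau\ge h\}$ we estimate the difference in (\ref{energy}) by (\ref{straight}). On $\{\tau<h\}$ we use instead
\[
u(0,z_0)-u(\tau,Z_\tau)\le2K\Theta^2\le\frac{r^2}{8Kh}\le\frac{\|Z_\tau-z_0\|^2}{2h}.
\]
Moreover, $\|Z_{h\wedge\tau}-z_0\|\le I_h+C\Theta h+\|\int_0^{h\wedge\tau}\Sigma\,d\tilde W\|$. By Minkowski's inequality,
\[
e(h)\le Q\big(\sqrt{R(h)}+C\Theta\sqrt h+C\big)^2+C(\Theta_1^2h+G\sqrt h).
\]
We have $\Theta\sqrt{hR}\le h^{1-\alpha}e+\Theta^2h^\alpha$. For $h\ge G^{-2}$ we also have $1+\sqrt R\le CG\sqrt h$. Expanding the square gives
\begin{equation}\label{rh}
e-QR\le C\big(h^{1-\alpha}e+\Theta_1^2h^\alpha+G\sqrt h\big),\qquad G^{-2}\le h\le h_0 .
\end{equation}

\medskip
3. \emph{Decay of the energy.} The function $\Phi=e-\alpha R$ is locally Lipschitz on $(0,\infty)$, and $(1-\alpha)e\le\Phi\le e$. For almost every $h$,
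\[
0\le\E\big[(f_h-\alpha I_h/h)^2\big]=\Phi'(h)-\alpha(1-\alpha)R(h)/h .
\]
By (\ref{id}), this says that
\[
h\Phi'\ge\beta(Q-\alpha)R=\beta\Phi-\beta(e-QR).
\]
Put $\Psi=h^{-\beta}\Phi$. Using (\ref{rh}), $\beta+1=2\alpha$ and $h^{-\beta-1/2}\le h^{-1-\beta/2}$, we get
\[
\Psi'\ge-C\big(h^{-\alpha}\Psi+\Theta_1^2h^{-\alpha}+Gh^{-1-\beta/2}\big)\quad\text{a.e.\ on }[G^{-2},h_0].
\]
The function $h^{-\alpha}$ is integrable on $(0,1)$, and $\Psi(h_0)\le e(h_0)/h_0\le C\Theta_1^2$. Gr\"onwall's inequality, applied backwards from $h_0$, gives $\Psi(h)\le C(\Theta_1^2+Gh^{-\beta/2})$. Hence
\begin{equation}\label{decay}
e(h)\le C(\Theta_1^2h^\beta+Gh^{\beta/2}),\qquad G^{-2}\le h\le h_0 .
\end{equation}

\medskip
4. \emph{Coupling.} Before time $\tau$ we have $|\nu_s|\le C_1G$, for some $C_1\ge1$. Fix $h=\delta/(4C_1G)$. Since $\delta G\ge C_0$, this $h$ lies in $[G^{-2},h_0]$ for large $C_0$. Up to time $h\wedge\tau$ the drift moves $Z$ by at most $\delta/4\le r/4$. Markov's inequality for the stochastic integral then gives
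\[
\PP(\tau<h)\le C\sqrt h/r\le C\sqrt h/\delta .
\]

Let $w=u_z(0,z_0)/G$ and $0<\veps<r/4$. Let $Z^\veps$ start from $z_0+\veps w$, with the same Brownian motion and with the drift $\nu_s-\veps w/h$. Then
\[
Z^\veps_s-Z_s=\veps(1-s/h)w+N^\veps_s,\qquad N^\veps_s=\int_0^s\big(\Sigma(t,Z^\veps_t)-\Sigma(t,Z_t)\big)\,d\tilde W_t .
\]
Let $\bar\tau$ be the minimum of $h$, $\tau$ and the first time at which $|N^\veps|=\veps$. Up to $\bar\tau$ we have $|Z^\veps-Z|\le2\veps$, so both processes stay in $\bar B(z_0,r)$ and $\E|N^\veps_{\bar\tau}|^2\le C\veps^2h$. It follows that $\PP(\bar\tau<h)\le C\sqrt h/\delta$, and
\[
\E|Z^\veps_{\bar\tau}-Z_{\bar\tau}|\le\veps\,\PP(\bar\tau<h)+\E|N^\veps_{\bar\tau}|\le C\veps\sqrt h/\delta .
\]
For $s<\bar\tau$, the Lipschitz bounds and $\Theta\le1/h$ give
\[
L(s,Z^\veps_s,\nu_s-\veps w/h)-L(s,Z_s,\nu_s)\le C\veps\big(f_s^2+f_s/h+\Theta^2\big)+C\veps^2/h^2 .
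\]
Apply (\ref{dpp}) at $\bar\tau$ to $Z^\veps$, and subtract the corresponding equality for $Z$. Dividing by $\veps$ and letting $\veps\to0$, we obtain
\[
G\le C\Big(e(h)+\sqrt{e(h)/h}+\Theta^2h+G\sqrt h/\delta\Big).
\]
Divide by $G$ and put $\Omega=e(h)/(\delta G)$. Since $G\ge C_0\Theta$ and $\delta G\ge C_0$,
\[
1\le C\big(\Omega+\sqrt\Omega+C_0^{-1/2}\big).
\]
On the other hand, by (\ref{decay}), $h\le1/G$ and (\ref{big}),
\[
\Omega\le C\big(\Theta^2\delta^{-3}G^{-2\alpha}+\delta^{-1}G^{-\beta/2}\big)\le CC_0^{-\beta/2},
\]
because $2\alpha p\ge3$ and $p\beta/2=2$. These two inequalities are incompatible for large $C_0$. This proves Lemma \ref{lem:local}. \qed

\end{document}
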